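\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\G}{\mathbb G}
\newcommand{\Hh}{\mathbb H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Price of the Absolute Value: Efficient Inference for the Area between Survival Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area between two survival curves (ABC) is not a differentiable parameter when the curves coincide on an interval, so classical efficiency theory does not cover it. We determine the exact local asymptotic minimax bounds, among all procedures, for mean squared error, expected length of confidence intervals, and power of equivalence tests at a prespecified distance from the margin. We assume independent right-censoring and a probability of remaining at risk that is bounded away from zero. Each bound is the value of a Gaussian decision problem, and one procedure attains it at all pairs of curves. This procedure is of theoretical interest only, but it extends to every functional that is Lipschitz in the Kolmogorov distance.

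For ordered curves that separate after a delay, we evaluate two of the bounds. If at least 14\% of the inferior group's restricted mean accrues after the separation, the ABC statistic is efficient. If at least half does, then at confidence levels of 90\% or more a closed-form interval, exactly as long as the usual one for the difference of restricted means, is asymptotically valid and optimal. For equal curves with at least two possible event times, neither the ABC statistic nor any constant bias correction of it is efficient.
\end{abstract}

\section{Introduction}

When survival curves cross, a difference of restricted mean survival times (RMST) can vanish although the treatments act very differently. The area between the curves has no such cancellation. Mack, M\"ollenhoff and Dobler (2026) therefore proposed it for equivalence testing and as an effect measure, following Liu et al.\ (2020) on tests of equality and Bastian et al.\ (2024) on regression curves. They derived the limit law of the Kaplan--Meier plug-in estimator and justified subsampling and the bootstrap of Fang and Santos (2019) at each fixed pair of curves. Yet their simulations contain type-I errors of up to 35\% and coverage probabilities as low as 41\%. They conclude that the problem demands larger samples and more elaborate methods than other survival estimands. This raises the question of how well the problem can be solved by any method, and whether the ABC statistic is the right basis for it.

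For differentiable parameters, such questions are settled by the local asymptotic minimax theorem (H\'ajek, 1972; Le Cam, 1986), and for equivalence tests by Romano (2005). Without differentiability, regular and locally unbiased estimators do not exist (Hirano and Porter, 2012). Song (2014), Fang (2016) and Ponomarev (2022) optimize additive adjustments of a plug-in estimator or of its argument, and Takatsu and Kuchibhotla (2024) give general lower bounds. For $L^1$-norms in white noise or in growing dimension, plug-in estimators are known to be improvable in rate (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018). For the ABC the rate is $n^{-1/2}$, and the constant is what matters. We know of no earlier bound for it that applies to all procedures and is attained when the curves overlap.

We provide such bounds for estimators, intervals and tests. We then show that the absolute value can be free of cost: under a delayed treatment effect, the ABC can often be estimated, and enclosed in an interval, exactly as precisely as the RMST difference. For equal curves, by contrast, all additively adjusted plug-in estimators can miss the bound by an arbitrarily large factor.

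Section 2 fixes the notation and Section 3 derives the bounds. Section 4 compares them with procedures based on the ABC statistic, and Section 5 discusses limitations. All proofs are in the appendix.

\section{Notation}

Two independent groups $j=1,2$ contain $n_j$ i.i.d.\ observations $(X,\delta)=(\min(T,C),1\{T\le C\})$. The times $T,C\ge0$ are independent, with survival functions $S_j,G_j$ that may have jumps. Let $n=n_1+n_2$ and, in limit statements, $n_j/n\to\kappa_j\in(0,1)$. Time is scaled so that the horizon is $1$. We write
\[
D=S_1-S_2,\qquad \Delta=\|D\|_1=\int_0^1|D(t)|\,dt,\qquad K=\{t\in[0,1):D(t)=0\}.
\]
Hats denote plug-in estimators, so $\hat\Delta$ is the ABC statistic. Further, $Z$ is standard normal, $\bar\Phi=1-\Phi$, and $\bar\Phi(z_\alpha)=\alpha$.

Code an observation by the real number $X$ if $X<1,\delta=1$, by $X+1$ if $X<1,\delta=0$, and by $2$ otherwise. Let $P=(P_1,P_2)$ be the resulting laws and $\|P-P'\|$ the larger of the two Kolmogorov distances. Convergence $P_n\to P$ refers to this distance. The model is
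\[
\mathcal P_c=\{P: P_j(X\ge1)\ge c,\ j=1,2\},\qquad 0<c<\min_j\kappa_j .
\]
Every pair of laws on $[0,2]$ with mass at least $c$ at $2$ arises from independent censoring and determines $S_1,S_2$ on $[0,1)$.

The limit of $\sqrt n(\hat D-D)$ is the centered Gaussian process $\G$ with covariance
\[
\Sigma(s,t)=\sum_{j=1}^2S_j(s)S_j(t)\Gamma_j(s\wedge t),\qquad
\Gamma_j(t)=\frac1{\kappa_j}\int_{[0,t]}\frac{d(1/S_j)(u)}{G_j(u-)} .
\]
Let $\Hh$ be its reproducing kernel Hilbert space and $\sigma^2(t)=\Sigma(t,t)$. The number $\sigma_R^2=\Var\int\G$ is the asymptotic variance of the estimated RMST difference. Mack et al.\ (2026) show that $\sqrt n(\hat\Delta-\Delta)$ converges in law to $f(\G)$, where
\[
f(h)=\int_K|h|+\int_{K^c}\operatorname{sign}(D)\,h .
\]

Fix $\alpha\in(0,1/2)$, a margin $\varepsilon>0$ and a number $w>0$. For a functional $\theta$, we consider three tasks concerning the target $\gamma=\sqrt n(\theta(P)-\varepsilon)$. Procedures may be randomized.
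\begin{itemize}
\item[(E)] \emph{Estimation.} Every estimator is valid. Its risk is the root mean squared error.
\item[(I)] \emph{Intervals.} An interval is valid if it covers $\gamma$ with probability at least $1-\alpha$. Its risk is its expected length.
\item[(T)] \emph{Equivalence tests.} A test is valid if it rejects with probability at most $\alpha$ when $\gamma\ge0$. Its risk is the probability of not rejecting when $\gamma\le-w$, and zero otherwise.
\end{itemize}
A \emph{problem} $\mathcal E$ is a family of laws for the data, indexed by $v$, with targets $g(v)$. Its value $V(\mathcal E)$ is the infimum of the maximal risk over valid procedures. The value $V^b(\mathcal E)$ with \emph{tolerance} $b$ is defined likewise, but validity and the maximum refer to all $v$ and all $\gamma$ with $|\gamma-g(v)|\le b$. In (E) and (I), $V^b\le V+2b$. In (T), the tolerance enlarges both hypotheses by $b$. We write $V_n^b(\mathcal M)$ and $V_n(\mathcal M)$ when the data are the two samples and $P$ ranges over $\mathcal M$.

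\section{Asymptotic Efficiency}

\subsection{Lipschitz functionals}

We first show that a nonparametric problem is essentially no harder than its hardest parametric submodel. This is the heuristic of Stein (1956), here without differentiability. In this subsection $P$ is any pair of laws on $\mathbb R$.

For an integer $\ell\le n^{1/16}$ put
\[
m=\ell^6,\qquad r=\ell^2/\sqrt n\le 1/m,\qquad N=m\lceil n/\ell^9\rceil .
\]
Let $\Pi$ be the set of pairs $p=(p_1,p_2)$ of probability vectors of length $m$ with $|p_{j1}+\dots+p_{jk}-k/m|\le r$ for all $j,k$. Given $q\in\Pi$ with positive entries, cut $(0,1]$ into consecutive cells of lengths $q_{j1},\dots,q_{jm}$. Draw a point with density $p_{jk}/q_{jk}$ on the $k$th cell and apply the quantile function of $P_j$. Call the resulting pair of laws $P^q_p$. The family $\mathcal M(P,q)=\{P_p^q:p\in\Pi\}$ has $2m-2$ parameters, contains $P=P_q^q$, and lies within $2r$ of $P$.

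The procedure has three steps.
\begin{enumerate}
\item Use $N$ observations of each group as a pilot sample. Breaking all ties at random, split each ordered pilot sample into $m$ blocks of equal size. The block maxima, except the last, cut the line into $m$ cells.
\item Let $\tilde P_p$ be the pair of pilot empirical laws, reweighted so that the blocks have masses $p_{jk}$.
\item Count the remaining observations in the cells. Treat the counts as multinomial with parameter $p\in\Pi$, and apply a nearly minimax procedure for $\theta(\tilde P_p)$. Its level and tolerance are specified in the proof.
\end{enumerate}
Localization by a pilot estimator is due to Le Cam (1986); see also Nussbaum (1996). Multinomial reductions go back to Dvoretzky et al.\ (1956). Here the pilot also supplies the shapes of the laws within the cells, which replaces the usual linearization of $\theta$.

\begin{theorem}\label{oracle}
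Let $|\theta(P)-\theta(P')|\le L\|P-P'\|$ for all $P,P'$, and let $n_j\ge cn$. There are $\ell_0$ and $C$, depending only on $L,c,\alpha$, such that for $\ell_0\le\ell\le n^{1/16}$ and each of the three tasks, the procedure is valid at every $P$ and its risk at $P$ is at most
\[
\sup_q V_n^{C/\ell}\big(\mathcal M(P,q)\big)+C/\ell .
\]
\end{theorem}

The leading constant is one. The theorem covers, for example, every $L^p$-distance between survival curves on $\mathcal P_c$, including the supremum distance. Indeed, these are Lipschitz by Lemma \ref{km}, and a real Lipschitz function extends to all pairs.

\subsection{The bound for the area between curves}

From now on $\theta=\Delta$. For $a\in L^1[0,1]$ and a finite set $H\subset\Hh$, let $\mathcal G(a,H)$ be the problem with data $h+\G$, $h\in H$, and target $f(a+h)$. Define
\[
V_*(P)=\sup_{a,H}V\big(\mathcal G(a,H)\big).
\]
For the three tasks we denote this number by $V_E$, $V_I$ and $V_T$. It is finite because $f$ is Lipschitz.

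Let $d_n$ be the procedure of Theorem \ref{oracle} with $\ell=\lfloor n^{1/16}\rfloor$, applied to a Lipschitz extension of $\Delta$ from $\mathcal P_{c/2}$. For the finitely many $n$ not covered by that theorem, let it be a trivial valid procedure. Then $d_n$ is valid on $\mathcal P_{c/2}$ for every $n$.

\begin{theorem}\label{lam}
Let $P\in\mathcal P_c$, and in task (T) let $\Delta(P)=\varepsilon$.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{M\to\infty}\liminf_{n\to\infty}V_n\big(\{P'\in\mathcal P_{c/2}:\|P'-P\|\le M/\sqrt n\}\big)\ge V_*(P)$.
\item[(b)] For every sequence $P_n\to P$, the limit superior of the risk of $d_n$ at $P_n$ is at most $V_*(P)$.
\end{enumerate}
\end{theorem}

The competitors in (a) may be designed for $P$, whereas $d_n$ does not depend on $P$. In (b) the convergence may be arbitrarily slow, and nothing is assumed about $K$ or about how the curves separate.

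\section{Procedures based on the ABC statistic}

\subsection{Bias corrections and Wald intervals}

For $v\in L^1$ and $\mu\in\mathbb R$, consider the adjusted estimator $\|\hat D+v/\sqrt n\|_1-\mu/\sqrt n$. By Lemma \ref{km}(c,d), the supremum of its limiting risks over all sequences $P_n\to P$ is
\[
R(v,\mu)=\sup_{a\in L^1}\Big(E\big\{f(a+\G+v)-\mu-f(a)\big\}^2\Big)^{1/2}\ \ge V_E .
\]
We call it \emph{efficient} at $P$ if $R(v,\mu)=V_E$. Let $\mathcal S$ be the set of measurable $s$ with $|s|\le1$ and $s=\operatorname{sign}(D)$ on $K^c$, and put $\sigma_*^2=\max_{s\in\mathcal S}\Var\int s\,\G$.

\begin{theorem}\label{general}
Let $P\in\mathcal P_c$ and $\sigma_*>0$.
\begin{enumerate}
\item[(a)] $V_E\ge\sigma_*$ and $V_I\ge2z_{\alpha/2}\sigma_*$. If $\Delta=\varepsilon$, then $V_T\ge\Phi(z_\alpha-w/\sigma_*)$. Equality holds in all three if $K$ is a null set.
\item[(b)] $\hat\Delta-\mu/\sqrt n$ is efficient if and only if $\mu=0$ and $R(0,0)=\sigma_*$.
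\item[(c)] Suppose that $\alpha\le0.1$ and
\begin{equation}\label{mgf}
\log Ee^{xf(\G)}\le\tfrac14+\tfrac12x^2\sigma_*^2\qquad\text{for all }x>0 .
\end{equation}
Then $\Pr\{|f(a+\G)-f(a)|\le z_{\alpha/2}\sigma_*\}\ge1-\alpha$ for all $a\in L^1$, and $V_I=2z_{\alpha/2}\sigma_*$.
\end{enumerate}
\end{theorem}

By (b), a constant bias correction never makes an inefficient ABC statistic efficient. By (c), a two-sided Wald interval can remain valid at a kink, because coverage lost on one side is regained on the other. The proofs of (b) and (c) use only that $f$ is continuous and sublinear. They therefore apply to other such functionals of a Gaussian shift, for example maxima.

\subsection{Delayed treatment effects}

For a measurable set $B\subset[0,1)$ define
\[
\Lambda(B)=\int_B\rho(t)\,dt,\qquad \rho(t)=\max_{j=1,2}\frac{S_j(t)}{\int_t^1S_j}.
\]

\begin{theorem}\label{delay}
Let $P\in\mathcal P_c$, $S_1\ge S_2$ and $\sigma_R>0$.
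\begin{enumerate}
\item[(a)] If $\int_{K\cap[0,t]}S_2\le2\pi\int_{[t,1)\setminus K}S_2$ for almost every $t\in K$, then $V_E=\sigma_R$ and $\hat\Delta$ is efficient.
\item[(b)] If $\Lambda(K)\le0.7$ and $\alpha\le0.1$, then $V_I=2z_{\alpha/2}\sigma_R$.
\end{enumerate}
\end{theorem}

Neither condition involves the censoring laws or the allocation. Suppose that $K=[0,t_0]$, and let $\chi=\int_{t_0}^1S_2\big/\int_0^1S_2$ be the share of the restricted mean that accrues after separation. Then (a) applies if $\chi\ge1/(1+2\pi)\approx0.137$. Since $\Lambda(K)=-\log\chi$, part (b) applies if $\chi\ge1/2$.

This leads to an interval that needs no resampling. Let $\hat K_\pm=\{t:\pm\hat D(t)\le n^{-1/3}\}$ and
\begin{equation}\label{ci}
\mathrm{CI}_n=\Big[\hat\Delta\pm\frac{z_{\alpha/2}\,\hat s}{\sqrt n}\Big]\cap[0,1],\qquad
\hat s=\begin{cases}\hat\sigma_R&\text{if }\min_\pm\hat\Lambda(\hat K_\pm)\le0.695,\\[2pt] \int_0^1\hat\sigma(t)\,dt&\text{otherwise.}\end{cases}
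\end{equation}
If a group has nobody at risk at time $1$, set $\mathrm{CI}_n=[0,1]$.

\begin{theorem}\label{closed}
Let $\alpha\le0.1$ and $P_n\to P\in\mathcal P_c$, where $\sigma_R>0$ at $P$.
\begin{enumerate}
\item[(a)] $\liminf_n\Pr_{P_n}\{\Delta(P_n)\in\mathrm{CI}_n\}\ge1-\alpha$.
\item[(b)] If $S_1\ge S_2$, $D(1-)>0$ and $\Lambda(K)\le\log2$, then $\sqrt n$ times the expected length of $\mathrm{CI}_n$ tends to $V_I$.
\end{enumerate}
\end{theorem}

Part (a) needs no ordering. It includes $\Delta(P_n)\to0$ at any speed, the case in which Mack et al.\ (2026) advise against inference from their two-sided intervals.

\subsection{Equal survival functions}

\begin{theorem}\label{equal}
\begin{enumerate}
\item[(a)] Let $P\in\mathcal P_c$ and $S_1=S_2$, and let the event time have at least two support points in $[0,1)$. Then $\hat\Delta-\mu/\sqrt n$ is inefficient for every $\mu$.
\item[(b)] For every $M$ there are $c>0$ and an uncensored $P\in\mathcal P_c$ with $S_1=S_2$ such that $R(v,\mu)\ge MV_E>0$ for all $v$ and $\mu$.
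\end{enumerate}
\end{theorem}

\section{Conclusion and Discussion}

The lack of differentiability does not prevent an exact efficiency theory, and uniform validity is compatible with local optimality at every pair of curves. For many delayed effects, the minimax precision for the ABC equals that for the RMST difference, and simple procedures achieve it.

Several limitations remain. The constants in Theorem \ref{oracle} are far too large for clinical sample sizes, so $d_n$ shows that the bounds are sharp but is not a practical recommendation. The test is optimized for one value of $w$. We have no closed form for $V_E$ at equal curves or for $V_T$ at overlapping curves, and we do not claim that the constants $2\pi$, $1/4$ and $0.7$ are best possible. The interval \eqref{ci} is easy to compute, but its guarantee is asymptotic and we have not studied it by simulation.

\appendix
\section{Proofs}

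Constants $C$ may change from line to line. A subscript on $V$ indicates a level other than $\alpha$.

\begin{lemma}\label{compare}
Let $\mathcal E$ and $\mathcal E'$ have targets $g$ and $g'$, where the range of $g$ lies in an interval of length $B$. Suppose there are a map $v\mapsto v'$ with $|g(v)-g'(v')|\le b'$, and a Markov kernel that takes each law $v$ to within $\zeta\le\alpha/2$ of the law $v'$ in total variation. Then
\[
V^b(\mathcal E)\le V^b_{\alpha-\zeta}(\mathcal E)\le V^{b+b'}(\mathcal E')+C_\alpha(1+B+b)\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
Let $J$ be the interval enlarged by $b$ on both sides. Apply the kernel and then a procedure for $\mathcal E'$. Project an estimate onto $J$, or intersect an interval with $J$. This does no harm for targets in $J$ and bounds errors and lengths by $B+2b$. The risk thus grows by at most $(1+B+2b)\sqrt\zeta$, and the error probability is at most $\alpha+\zeta$. In (I) and (T), with probability $2\zeta/\alpha$ report $J$ or do not reject instead. The error probability drops to at most $\alpha-\zeta$.
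\end{proof}

We also use the following fact (Le Cam, 1986). For a finite parameter set, convergence in law of the likelihood ratios to those of a Gaussian shift yields Markov kernels, in both directions, whose total variation errors tend to zero.

The next lemma collects standard Kaplan--Meier calculations; cf.\ Andersen et al.\ (1993). Let $A_j$ be the cumulative hazard, $y_j(t)=P_j(X\ge t)$, and $M_j(t)=1\{X\le t,\delta=1\}-A_j(t\wedge X)$. Put
\[
\psi_{jt}=(-1)^j\sqrt{n/n_j}\;S_j(t)\int_{[0,t]}\frac{dM_j(s)}{y_j(s)(1-A_j\{s\})}.
\]
On $\mathcal P_c$ these functions are uniformly bounded, with uniformly bounded variation in $t$. Moreover, $\sum_jP_j(\psi_{js}\psi_{jt})$ equals $\Sigma(s,t)$ with $n_j/n$ in place of $\kappa_j$.

\begin{lemma}\label{km}
Let $P\in\mathcal P_c$ and $P_n\to P$. An index $n$ marks quantities computed at $P_n$.
\begin{enumerate}
\item[(a)] On $\mathcal P_c$, the maps $P\mapsto S_j$ are Lipschitz for the supremum norm on $[0,1)$.
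\item[(b)] If $dP_j'=(1+u_j/\sqrt{n_j})\,dP_j$ with centered $u_j$, then $\sqrt n(D'-D)(t)=\sum_jP_j(\psi_{jt}u_j)+O(n^{-1/2})$. This is uniform in $t$, in $P\in\mathcal P_c$ and in uniformly bounded $u_j$.
\item[(c)] $\Sigma_n\to\Sigma$ uniformly. Under $P_n$, $\sqrt n(\hat D-D_n)$ converges in law to $\G$ in $L^1$, and its supremum norm has bounded fourth moments.
\item[(d)] With $a_n=\sqrt nD_n$, uniformly for $h$ in compact subsets of $L^1$,
\[
\|a_n+h\|_1-\|a_n\|_1=f(a_n+h)-f(a_n)+o(1).
\]
For every right-continuous step function $a$ there is a sequence with $\|P_n-P\|=O(n^{-1/2})$ and $D_n=D+a/\sqrt n$.
\item[(e)] $D\in\Hh$, and $f(h+xD)=f(h)+x\Delta$ for all real $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Omit $j$. We have $dA=P(X\in dt,\delta=1)/y$ and Duhamel's identity
\[
S'(t)-S(t)=-S(t)\int_{[0,t]}\frac{S'(s-)}{S(s)}\,d(A'-A)(s).
\]
The integrands have uniformly bounded variation, so integration by parts gives (a) and the convergence of $\Sigma_n$. For (b), insert
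\[
\frac{dA'}{dA}(s)=1+n_j^{-1/2}\{u(s,1)-E(u\mid X\ge s)\}+O(n^{-1}).
\]

The moment bound in (c) follows from (a) and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, since the empirical laws leave $\mathcal P_{c/2}$ with exponentially small probability. With $S'=\hat S$, Duhamel's identity is a martingale integral. By Lenglart's inequality, its predictable factor $\hat S(s-)/\hat y(s)$ may be replaced by $S_n(s-)/y_n(s)$. What remains is the normalized sum of the $\psi_{jt}$. This converges in $L^2$, because the summands are bounded and the covariances and their traces converge.

In (d), the two sides differ by an integral over $K^c$. Its integrand is bounded by $2|h|$ and is eventually zero at each point, because $\operatorname{sign}(D)a_n\to\infty$ there. Uniformity follows from the Lipschitz property. For the second claim, write $a=b_2-b_1$ with nonnegative nondecreasing step functions, replace $S_j$ by $S_j-b_j/\sqrt n$ on $[0,1)$, and keep $G_j$.

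Finally, $1-S_j(t)=S_j(t)\int_{[0,t]}\kappa_jG_j(s-)\,d\Gamma_j(s)$ belongs to $\Hh$, and $D$ vanishes on $K$. This gives (e).
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Represent the observations as quantile transforms of independent uniform variables. Ordering these amounts to breaking ties at random. On the uniform scale, let $\nu_j$ be the pilot empirical measure and $q_{jk}$ the cell lengths. Given the pilot, the counts are multinomial with sizes $n_j-N$ and parameters $q_j$. Note that $n/\ell^3\le N\le2n/\ell^3$.

\emph{The pilot.} Let $\mathcal A$ be the event that, for both $j$,
\[
\sup_t|\nu_j(0,t]-t|\le r,\qquad \sup_{|I|\le3/m}\big|\nu_j(I)-|I|\big|\le\frac1{\ell\sqrt n},
\]
where $I$ ranges over intervals. We use the DKW inequality and the oscillation inequality
\[
\Pr\Big\{\sup_{|I|\le a}\big|\nu_j(I)-|I|\big|>x\Big\}\le Ca^{-1}e^{-Nx^2/(Ca)},\qquad 0<x\le a\le\tfrac12
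\]
(Shorack and Wellner, 1986, Section 14.2). They give $\Pr(\mathcal A^c)\le\zeta:=C\ell^6e^{-\ell/C}$.

On $\mathcal A$ we have $q\in\Pi$, and all entries of members of $\Pi$ are at most $3/m$. On the uniform scale, the distribution functions corresponding to $\tilde P_p$ and $P^q_p$ agree at the cell boundaries. For an initial segment $I$ of the $k$th cell, they differ by
\[
p_{jk}\Big|m\nu_j(I)-\frac{|I|}{q_{jk}}\Big|\le3\big|\nu_j(I)-|I|\big|+3\Big|q_{jk}-\frac1m\Big|\le\frac6{\ell\sqrt n}.
\]
Quantile transforms do not increase the Kolmogorov distance. Hence, on $\mathcal A$,
\begin{equation}\label{shape}
\sup_{p\in\Pi}\sqrt n\,|\theta(\tilde P_p)-\theta(P^q_p)|\le6L/\ell .
\end{equation}

\emph{The decision.} Fix a countable dense set of continuous functions on $\Pi$. Let $\tilde g$ be its first member within $1/\ell$ of $p\mapsto\sqrt n(\theta(\tilde P_p)-\varepsilon)$; this makes all choices measurable. Let $\tilde{\mathcal E}$ be the multinomial problem with sizes $n_j-N$, parameter set $\Pi$ and target $\tilde g$. Put $b=(6L+2)/\ell$. In step 3 we use a procedure within $1/\ell$ of the value $V^b_{\alpha-\zeta}(\tilde{\mathcal E})$. As in Lemma \ref{compare}, its estimates and intervals are confined to the range of $\tilde g$ enlarged by $b$.

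By \eqref{shape} at $p=q$, on $\mathcal A$ the procedure is conditionally valid at level $\alpha-\zeta$, with conditional risk at most $V^b_{\alpha-\zeta}(\tilde{\mathcal E})+1/\ell$. Both statements hold even with tolerance $1/\ell$. Thus it is unconditionally valid at level $\alpha$.

Every $\tilde P_p$ is within $r$ of the pilot empirical pair. So lengths are at most $C\ell^2$, and by the DKW inequality estimation errors have $L^4$-norm at most $C\ell^2$. The event $\mathcal A^c$ therefore adds at most $C\ell^2\zeta^{1/4}\le C/\ell$ to the risk.

\emph{The cost of splitting.} Let $\mathcal C(P,q)$ be the multinomial problem with the full sizes $n_j$, parameter set $\Pi$ and target $\sqrt n(\theta(P_p^q)-\varepsilon)$. Put $s_j=2N/n_j\le4/(c\ell^3)$. From the data of $\tilde{\mathcal E}$, arranged in random order, generate $n_j$ cell labels. Each is uniform with probability $s_j$ and is the next unused observation otherwise. The observations run out with probability at most $2e^{-N/4}\le\zeta$.

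Up to this error, the labels are i.i.d.\ with probabilities $p'_{jk}=(1-s_j)p_{jk}+s_j/m$. Here $p'\in\Pi$ and $\|P^q_{p'}-P^q_p\|\le r\max_js_j\le C/(\ell\sqrt n)$. Lemma \ref{compare} and \eqref{shape} now bound the risk at $P$, with tolerance $1/\ell$, by
\begin{equation}\label{counts}
\sup_qV^{C/\ell}\big(\mathcal C(P,q)\big)+C/\ell .
\end{equation}
For given $P$ and $q$, samples from $P^q_p$ can be simulated from the counts. Hence the value of $\mathcal C(P,q)$ is at most that of $\mathcal M(P,q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lam}]
Adding a constant to the target changes nothing in (E) and (I). In (T), a constant can be absorbed into $a$ by Lemma \ref{km}(e). We also have
\begin{equation}\label{tol}
V^b\big(\mathcal G(a,H)\big)\le V_*(P)+C_Pb .
\end{equation}
This is clear in (E) and (I). In (T), use a nearly optimal test for $\mathcal G(a+bD/\Delta,\ H\cup(H-2bD/\Delta))$. It has the required level. Shifting the data by $2bD/\Delta\in\Hh$ changes its power by at most $C_Pb$.

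(a) Fix $a$, $H$ and a small $b>0$. Choose a step function $a'$ with $\|a'-a\|_1\le b$. For each $h\in H$, choose a finite combination $h'=\sum_ic_i\Sigma(\cdot,t_i)$ within $C_Pb$ of $h$ in $\Hh$. In (T), take $h'$ near $h+bD$ if $f(a+h)\ge0$ and near $h-bD$ otherwise. With sufficiently close approximations, $f(a+h)\ge0$ then implies $f(a'+h')>0$, and $f(a+h)\le-w$ implies $f(a'+h')<-w$.

Take $P_n$ with $D_n=D+a'/\sqrt n$, and tilt it as in Lemma \ref{km}(b) with $u_j=\sum_ic_i\psi_{jt_i}$, computed at $P_n$. The finitely many resulting pairs lie within $O(n^{-1/2})$ of $P$, and their areas satisfy $\sqrt n(\Delta'-\Delta)\to f(a'+h')$. The scores are bounded, and their Gram matrix converges to that of the $h'$ in $\Hh$. So the likelihood ratios converge to those of the shifts $h'+\G$.

Lemma \ref{compare} shows that, for large $M$, $V(\mathcal G(a,H))$ exceeds the limit inferior in (a) by at most $O(\sqrt b)$. In (T) no tolerance is needed, because for large $n$ each hypothesis is mapped into the corresponding one. Let $b\to0$.

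(b) First fix $\ell\ge\ell_0$, and call the corresponding procedure $d_n^\ell$. Consider $\mathcal C(P_n,q_n)$ with arbitrary $q_n\in\Pi$. The entries of $q_n$ tend to $1/m$. In each group, choose an orthonormal basis of the centered step functions on the cells. These bases are uniformly bounded. Expand the densities $p_{jk}/q_{n,jk}$ as $1+\sum_ix_iu_i/\sqrt{n_j}$. The combined vector $x\in\mathbb R^{2m-2}$ stays in a bounded set. By Lemma \ref{km}(b), the difference of the survival functions at $x$ is
\[
D_n+n^{-1/2}\sum_ix_ih_{ni}+O(n^{-1}),
\]
where $h_{ni}(t)$ is the coefficient of $\psi_{jt}$ along $u_i$ on the uniform scale.

By Helly's theorem, every subsequence has a further subsequence along which $h_{ni}\to h_i$, pointwise and in $L^1$. By Bessel's inequality and $\Sigma_n\to\Sigma$, the kernel $\Sigma(s,t)-\sum_ih_i(s)h_i(t)$ is positive semidefinite. Thus $h_x=\sum_ix_ih_i$ lies in $\Hh$. Moreover, $h_x+\G$ can be simulated from an $N(x,I)$ observation $\xi$, by adding to $h_\xi$ an independent Gaussian process with this kernel. By Lemma \ref{km}(d), the target is $f(a_n+h_x)+o(1)$ plus a constant that does not depend on $x$.

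Round $x$ to a finite $\eta$-net. This changes the target, and the law of the counts in total variation, by $O(\eta)+o(1)$. On the net, the multinomial likelihood ratios converge to those of $N(x,I)$. Apply Lemma \ref{compare} and \eqref{tol}, let $n\to\infty$, and then let $\eta\to0$. By \eqref{counts}, along every sequence converging to $P$, the limiting risk of $d_n^\ell$ with tolerance $1/\ell$ is at most $V_*(P)+C_P/\ell$.

Now let $\ell_n=\lfloor n^{1/16}\rfloor$. The submodels $\mathcal M(P_n,q)$ belonging to $\ell_n$ shrink to $P$, and eventually $C/\ell_n\le1/\ell$. So $d_n^\ell$ is a valid competitor in the values that bound the risk of $d_n$ in Theorem \ref{oracle}. The limiting risk of $d_n$ is therefore at most $V_*(P)+C_P/\ell$, for every $\ell\ge\ell_0$.
\end{proof}

The interval results rest on the following Gaussian inequality.

\begin{lemma}\label{wald}
Let $F$ be a continuous convex function of a Gaussian vector. Suppose that $F$ is bounded below by a centered normal variable of variance at most one, and that $Ee^{xF}\le e^{1/4+x^2/2}$ for all $x>0$. Then $\Pr(|F|>z)\le2\bar\Phi(z)$ for all $z\ge1.6$.
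\end{lemma}

\begin{proof}
By the inequality of Ehrhard (1983), $y\mapsto\Phi^{-1}(\Pr(F\le y))$ is concave. Hence $F$ has the law of $Q(Z)$ with $Q$ convex and nondecreasing. The function $\eta(x)=Q(x)-x$ is convex, so
\[
Ee^{xF}=e^{x^2/2}Ee^{x\eta(Z+x)}\ge e^{x^2/2+x\eta(x)} .
\]
Thus $\eta(x)\le1/(4x)$ for $x>0$.

If $\eta(z)\le0$, both tail probabilities are at most $\bar\Phi(z)$ and we are done. Otherwise $Q(z)>z>Q(z-0.18)$, so $\eta(z-u)=u$ for some $u\in(0,0.18)$. Then $u(z-u)\le1/4$, whence $zu\le0.2824$ and $z-u<1/(2u)$. Since $\eta(1/(2u))\le u/2$, convexity yields
\[
\eta(x)\ge u+u^2(z-u-x),\qquad x\le z-u .
\]
With $u'=u+2zu^2$, this gives $Q(-z-u')\ge-z$. Therefore
\[
\Pr(|F|>z)\le\bar\Phi(z-u)+\bar\Phi(z+u+2zu^2).
\]
The right side equals $2\bar\Phi(z)$ at $u=0$. With $t=zu$, its derivative in $u$ is nonpositive precisely when $\log(1+4t)\ge2t(1+t)(1+u^2)$. It suffices to show $\log(1+4t)\ge2.0648\,t(1+t)$ on $[0,0.2824]$. The difference of the two sides is concave, vanishes at $0$, and exceeds $0.755-0.748$ at the right endpoint.
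\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Put $F_a=f(a+\G)-f(a)$ and $\beta(a)=EF_a$. Since $f(h)=\max_{s\in\mathcal S}\int sh$, a maximizer $s_a$ for $a$ satisfies
\begin{equation}\label{sandwich}
\int s_a\G\le F_a\le f(\G).
\end{equation}
In particular $\beta\ge0$. As $f$ is $\sigma_*$-Lipschitz along $\Hh$, the Gaussian Poincar\'e inequality gives $\Var F_a\le\sigma_*^2$.

(a) Let $s_*$ attain $\sigma_*$, and put $k(t)=\Cov(\G(t),\int s_*\G)$. Then $\|k\|_\Hh=\sigma_*$, and $f(xk)=x\sigma_*^2$ for $x\ge0$ by the Cauchy--Schwarz inequality. On this ray the problem concerns the mean of a single normal observation with variance $\sigma_*^2$, restricted to a half-line. The first two inequalities are the classical Bayes bounds for uniform priors on long intervals, discretized by Lemma \ref{compare}. The third is the Neyman--Pearson bound, with $a=-wD/\Delta$. If $K$ is null, then $f$ is linear and the usual normal procedures attain all three.

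(c) By \eqref{sandwich} and \eqref{mgf}, Lemma \ref{wald} applies to $F_a/\sigma_*$, and $z_{\alpha/2}>1.6$. Combine this with (a).

(b) Sufficiency follows from (a). For necessity write $R=R(0,\mu)$. As $x\to\infty$, $F_{xk}$ decreases to the maximum of $\int s\G$ over those $s\in\mathcal S$ with $\int sk=\sigma_*^2$. Each such $s$ has $\Var\int(s-s_*)\G=0$, and so agrees with $s_*$ as a functional on the support of $\G$. Hence $F_{xk}\to\int s_*\G$ in mean square, and $R^2\ge\sigma_*^2+\mu^2$. It remains to show that $R>\sigma_*$ implies $V_E<R$.

Call a sequence $(a_i)$ \emph{extremal} if $E(F_{a_i}-\mu)^2\to R^2$. It suffices to find a bounded function $U$ and an $\eta>0$ such that
\begin{equation}\label{descent}
\limsup_iE\big[(F_{a_i}-\mu)U(a_i+\G)\big]\le-\eta
\end{equation}
for all extremal sequences. The expectation is then below $-\eta/2$ wherever the mean squared error is close to $R^2$. So for small $x>0$, the estimator $f-\mu+xU$ has maximal risk below $R$.

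Along extremal sequences, $\liminf(\beta(a_i)-\mu)^2\ge R^2-\sigma_*^2$. For $\mu\le0$, the choice $U=-1$ therefore works. For $\mu>0$, take $U=\mu-J$, where
\[
J(y)=\{Ef(y+\lambda\G)-f(y)\}/\lambda,\qquad\lambda\ge1 .
\]
Convexity and sublinearity give $\beta\le J\le Ef(\G)$, and $J$ is $(2/\lambda)$-Lipschitz. Since $R^2-\sigma_*^2\ge\mu^2$, after passing to a subsequence either $\liminf\beta(a_i)\ge2\mu$ or $\beta(a_i)\to0$.

In the first case, the expectation in \eqref{descent} is eventually at most
\[
(\beta(a_i)-\mu)(\mu-J(a_i))+C/\lambda\le-(\beta(a_i)-\mu)^2+C/\lambda,
\]
where $C=2R(E\|\G\|_1^2)^{1/2}$. Fix $\lambda$ so that $C/\lambda\le\mu^2/2$.

In the second case, consider $e_i(y)=f(a_i+y)-f(a_i)-\int s_{a_i}y$. These functions are nonnegative and $2$-Lipschitz, and $Ee_i(\G)\to0$. Hence they tend to zero at every point of the support of $\G$, which is a linear space. With an independent copy $\G'$, dominated convergence gives
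\[
EJ(a_i+\G)\le Ee_i(\G+\lambda\G')/\lambda\to0 .
\]
As $J$ is bounded and nonnegative, the expectation in \eqref{descent} tends to $-\mu^2$. Thus \eqref{descent} holds with $\eta=\mu^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{delay}]
Since $\Sigma\ge0$ and $1\in\mathcal S$, we have $\sigma_*=\sigma_R$. Times with $\sigma(t)=0$ contribute nothing below.

(a) Let $u_x(y)=|x+y|-|x|$ and $q(x)=2\bar\Phi(|x|)$. The normal law has decreasing mean residual life, so
\[
0\le Eu_x(Z)=2E(Z-|x|)_+\le\sqrt{2/\pi}\,q(x).
\]
Let $Z,Z'$ be jointly standard normal with correlation $\varrho\in[0,1]$. The second derivative of $Eu_x(Z)u_{x'}(Z')$ in $\varrho$ is four times their density at $(x,x')$, so this expectation is convex in $\varrho$. At $\varrho=1$ it is at most one. Hence
\begin{equation}\label{pair}
Eu_x(Z)u_{x'}(Z')\le\varrho+\tfrac2\pi(1-\varrho)\,q(x)q(x').
\end{equation}

Write $F_a=W+\xi$ with $W=\int_{K^c}\G$ and $\xi=\int_K(|a+\G|-|a|)$. Put $q_t=q(a(t)/\sigma(t))$ and $\Gamma=\Gamma_1+\Gamma_2$. For $s\le t$, both in $K$,
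\[
\sigma(s)\sigma(t)-\Sigma(s,t)=S_2(s)S_2(t)\big\{\sqrt{\Gamma(s)\Gamma(t)}-\Gamma(s)\big\}\le\tfrac14S_2(s)S_2(t)\Gamma(t).
\]
Together with \eqref{pair} and $q_s\le1$, this gives
\[
E\xi^2\le\Var\int_K\G+\frac1\pi\int_Kq_tS_2(t)\Gamma(t)\Big(\int_{K\cap[0,t]}S_2\Big)dt .
\]
For $t\in K$ we have $\Cov(W,\G(t))\ge S_2(t)\Gamma(t)\int_{[t,1)\setminus K}S_2\ge0$, and $E\operatorname{sign}(a(t)+\G(t))\le1-q_t$. Gaussian integration by parts yields
\[
EW\xi\le\Cov\Big(W,\int_K\G\Big)-\int_Kq_tS_2(t)\Gamma(t)\Big(\int_{[t,1)\setminus K}S_2\Big)dt .
\]
The assumption now gives $EF_a^2\le\sigma_R^2$ for all $a$. Theorem \ref{general}(a) completes the proof.

(b) We show that, for arbitrary curves with $\sigma_R>0$ and any $B$ with $\Lambda(B)\le0.7$, the functional $f_B(h)=\int_B|h|+\int_{B^c}h$ satisfies \eqref{mgf} with $\sigma_R$ in place of $\sigma_*$.

Let $W=\int_0^1\G$ and $W_t=1.4\,\G(t)/\rho(t)$. The formula for $\Sigma$ gives $\sigma^2(t)\le\rho(t)\Cov(\G(t),W)$. That is, $\Var W_t\le1.4\Cov(W_t,W)$. We may assume $\Lambda(B)>0$, and then
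\[
f_B(\G)=W+2\int_B\G_-\le\int_B\{W+(W_t)_-\}\frac{\rho(t)}{\Lambda(B)}\,dt .
\]
Tilt the law by $e^{xW}$, and write $1.4s$ for the standard deviation of $xW_t$. The tilted mean of $xW_t$ is at least $1.4s^2$. By Jensen's inequality, $Ee^{xf_B(\G)}\le e^{x^2\sigma_R^2/2}\sup_{s\ge0}g(s)$, where
\[
g(s)=Ee^{1.4s(Z-s)_+}=\Phi(s)+e^{-0.42s^2}\Phi(0.4s).
\]
With $\varphi$ the normal density,
\[
g'(s)=\varphi(s)\big\{1.4-0.84\,s\,\Phi(0.4s)/\varphi(0.4s)\big\}.
\]
The braced term is decreasing, lies in $(0,0.11)$ at $s=0.9$, and is negative at $s=1$. Hence $\sup g\le g(0.9)+0.003<1.276<e^{1/4}$. Take $B=K$ and apply Theorem \ref{general}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{closed}]
Let $\G_n=\sqrt n(\hat D-D_n)$ and $a_n=\sqrt nD_n$. By Lemma \ref{km}, $\hat\sigma_R$ and $\int\hat\sigma$ are consistent, and $\hat\rho\to\rho$ in probability uniformly on each $[0,1-\eta]$. Also $\hat\sigma_R\le\int\hat\sigma$.

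(a) We argue along subsequences. Suppose first that the second case of \eqref{ci} has probability tending to one. The scaled error is at most $\|\G_n\|_1$, and $\|\G\|_1^2\le(\int\sigma)\int\G^2/\sigma$. Sz\'ekely and Bakirov (2003) proved that a nonnegative quadratic form in centered Gaussian variables with mean one exceeds $z^2\ge1.54$ with probability at most $2\bar\Phi(z)$. By approximation, this gives $\Pr(\|\G\|_1>z\int\sigma)\le2\bar\Phi(z)$. The claim follows from weak convergence on letting $z\uparrow z_{\alpha/2}$.

Otherwise, by symmetry, we may assume that $\hat\Lambda(\hat K_+)\le0.695$ has probability bounded away from zero. The deterministic set
\[
B_n=\{t\le1-\eta:D_n(t)\le n^{-1/3}/2\}
\]
lies in $\hat K_+$ with probability tending to one. Hence $\Lambda(B_n)\le0.7$ for large $n$. With probability tending to one, both $\hat D$ and $D_n$ are positive on $[0,1-\eta]\setminus B_n$, and then
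\[
\big|\sqrt n\{\hat\Delta-\Delta(P_n)\}-f_{B_n}(a_n+\G_n)+f_{B_n}(a_n)\big|\le2\int_{1-\eta}^1|\G_n| .
\]
By the proof of Theorem \ref{delay}(b), the analogue of \eqref{sandwich} and Lemma \ref{wald},
\[
\Pr\{|f_{B_n}(a_n+\G)-f_{B_n}(a_n)|>z\sigma_R\}\le2\bar\Phi(z),\qquad z\ge1.6 .
\]
The functionals are all $1$-Lipschitz, so weak convergence transfers this bound to $\G_n$, with any slightly larger threshold. Let $n\to\infty$, then $\eta\to0$, and then $z\uparrow z_{\alpha/2}$.

(b) For each $\eta>0$, $\hat K_+\subset\{D\le\eta\}$ with probability tending to one. For small $\eta$ these sets stay away from $1$, and they decrease to $K$. Since $\log2<0.695$, we get $\hat s\to\sigma_R$ in probability. Outside an exponentially unlikely event, $\hat s$ is bounded. The scaled expected length therefore tends to $2z_{\alpha/2}\sigma_R$, which is $V_I$ by Theorem \ref{delay}(b). (Truncation to $[0,1]$ is negligible, as $0<\Delta<1$.)
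\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
(a) Here $\sigma_*=\sigma_R$. On a set of pairs $s<t$ of positive measure, $0<\Gamma(s)<\Gamma(t)$, so that $\G(s)\G(t)<0$ with positive probability. Hence $R(0,0)^2\ge E\|\G\|_1^2>\sigma_R^2$, and Theorem \ref{general}(b) applies.

(b) At $a=0$, the bias of the adjusted estimator is $E\|\G+v\|_1-\mu\ge E\|\G\|_1-\mu$. As the constant $a$ tends to $\pm\infty$, the bias tends to $\pm\int v-\mu$, and one of these limits is at most $-\mu$. Hence
\begin{equation}\label{adjusted}
R(v,\mu)\ge\tfrac12E\|\G\|_1=(2\pi)^{-1/2}\int\sigma .
\end{equation}

To do better, we estimate a smooth approximation of the absolute value without bias, following the idea of Lepski et al.\ (1999) and Cai and Low (2011). Fix $\eta>0$. The continuous function $x\mapsto E|x+Z|-|x|$ vanishes at infinity. It is therefore uniformly within $\eta$ of a real function whose Fourier transform is smooth and compactly supported. The latter equals $E\tilde u(x+Z)$ for a bounded $\tilde u$. For $u=|\cdot|-\tilde u$ and all $x$, we get
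\[
\big|Eu(x+Z)-|x|\big|\le\eta,\qquad\Var u(x+Z)\le C_\eta .
\]
By the Hermite expansion, functions of two jointly normal variables with correlation $\varrho\ge0$ have correlation at most $\varrho$. The estimator $\int\sigma\,u((a+\G)/\sigma)$ of $\|a\|_1$ thus shows, when $\sigma>0$, that
\[
V_E^2\le\eta^2\Big(\int\sigma\Big)^2+C_\eta\sigma_R^2 .
\]

Finally, let $S_1=S_2=\omega^k$ on the $k$th of $d$ consecutive intervals that partition $[0,1)$, with lengths proportional to $\{\omega^k(1-\omega^k)\}^{-1/2}$. Without censoring, all intervals contribute equally to $\int\sigma$, and the correlations between different intervals vanish as $\omega\to0$. Thus $\sigma_R^2/(\int\sigma)^2\to1/d$. Choose $\eta$ small, then $d$ large, then $\omega$ small, and compare with \eqref{adjusted}.
\end{proof}

\end{document}
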